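# The Sweep Complexity of Nonlinear Composite Minimization with Inner Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, over a bounded set, of a known increasing Lipschitzian convex function composed with $m$ unknown Lipschitzian convex functions of $d$ variables each. A sweep activates each inner function once, through its proximity operator or a subgradient, and only sweeps are counted. For $d=1$, the number of sweeps needed to reach accuracy $\varepsilon$ is of order $\log(1/\varepsilon)$, independently of $m$. For fixed $d\geqslant2$ and $m\geqslant64\varepsilon^{-3}$, it is of order $\varepsilon^{-(d-1)/(d+1)}$, up to factors logarithmic in $m/\varepsilon$. The upper bounds are deterministic and the lower bounds cover randomized algorithms. Given a bound on the multipliers, the case $d=1$ also yields a universal linear rate for computing proximity operators of nonlinear compositions of functions acting on separate Hilbert spaces, at points of their domains.

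## 1 Introduction

An iteration of a splitting method activates each nonsmooth function of a problem once. This paper determines how many such iterations are needed when the functions are coupled through a nonlinear composition and each of them involves few variables (see Section 2 for notation).

**Problem 1.1** Let $\mathcal X$ be a reflexive real Banach space, let $C\subset\mathcal X$ be nonempty, bounded, and convex, and set $I=\{1,\dots,m\}$. For every $i\in I$, let $L_i\colon\mathcal X\to\mathbb R^d$ be a bounded linear operator such that $\sup_{x\in C}\|L_ix\|\leqslant1$, and let $f_i\colon\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitzian. Let $\Phi\in\Gamma_0(\mathcal X\oplus\mathbb R^m)$ have domain $C\times\mathbb R^m$ and satisfy

$$(\forall x\in C)(\forall \tau,\tau'\in\mathbb R^m)\quad\Phi(x,\tau)\leqslant\Phi(x,\tau')+\max\{0,\tau_1-\tau_1',\dots,\tau_m-\tau_m'\}.\tag{1.1}$$

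The task is to

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\Phi\big(x,(f_i(L_ix))_{i\in I}\big),\tag{1.2}$$

and $F_*$ denotes the optimal value.

Condition (1.1) says that $\Phi(x,\cdot)$ is increasing and nonexpansive for the maximum norm. Here are two instances.

**Example 1.2** Let $\Phi\colon(x,\tau)\mapsto\phi(\tau)+g(Lx)+\iota_C(x)$. Then (1.2) is a vector-valued version of the model $\phi\circ f+g\circ L$ of Briceño-Arias and Combettes [4]. If $\phi$ is the arithmetic mean, it is a partially separable problem. If, in addition, $d=1$, it covers separable convex minimization under arbitrary convex constraints.

**Example 1.3** Let $d=1$, let each $f_i$ be increasing and map $[-1,1]$ into itself, and set $L_i\colon\mathbb R^m\to\mathbb R\colon x\mapsto x_i$. On $C=\{0\}\times[-1,1]^{m-1}$, set $m\Phi(x,\tau)=\tau_m+\sum_{i<m}\max\{0,\tau_i-x_{i+1}\}$. An induction shows that $mF_*=(f_m\circ\cdots\circ f_1)(0)$. Thus deep compositions are covered as well.

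The data $\Phi$ and $(L_i)_{i\in I}$ are known, and computing with them is free. The function $f_i$ is known only through *calls*. A call at $(u,\gamma)\in\mathbb R^d\times[0,+\infty[$ returns $p=\operatorname{prox}_{\gamma f_i}u$, the value $f_i(p)$, and a subgradient at $p$. This subgradient is $(u-p)/\gamma$ if $\gamma>0$. If $\gamma=0$, then $p=u$ and it is the subgradient of least norm.

A *sweep* consists of one call to every $f_i$, all chosen on the basis of the preceding sweeps. We denote by $N_d(m,\varepsilon)$ the least $N$ such that, for all known data, some possibly randomized algorithm with $N$ sweeps has the following property: for every $(f_i)_{i\in I}$, with probability at least $1/2$, it outputs $x$ with $F(x)\leqslant F_*+\varepsilon$.

**Theorem 1.4** *For every $d\geqslant1$ there exist strictly positive constants $a_d$, $b_d$, and $\varepsilon_d$ such that the following hold for all $m\geqslant1$ and $\varepsilon\in\,]0,\varepsilon_d]$:*

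(i) $a_1\log(1/\varepsilon)\leqslant N_1(m,\varepsilon)\leqslant b_1\log(1/\varepsilon)$.

(ii) *If $d\geqslant2$, then* $N_d(m,\varepsilon)\leqslant b_d\,\varepsilon^{-\frac{d-1}{d+1}}\log(1/\varepsilon)\log(m/\varepsilon)$.

(iii) *If $d\geqslant2$ and $m\geqslant64\varepsilon^{-3}$, then* $N_d(m,\varepsilon)\geqslant a_d\,\varepsilon^{-\frac{d-1}{d+1}}$.

*The upper bounds are achieved by deterministic algorithms.*

Thus, up to a constant factor, any number of arbitrarily coupled univariate functions require no more sweeps than a single bisection. For bivariate functions the cost jumps to about $\varepsilon^{-1/3}$.

Our starting point is [4, Proposition 4.1], where the resolvent attached to one nonlinear composition is reduced to a scalar equation for its multiplier. With $m$ inner functions one obtains $m$ coupled equations, to which bisection does not apply. The method behind Theorem 1.4(i) solves them at a linear rate which depends on none of the data (Proposition 3.3).

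Primal-dual methods for linear [7] and nested [19] compositions have bounds of order $1/\varepsilon$, and this order is necessary for proximal calls to functions of unrestricted dimension [18]. In low dimension one can also tabulate each $f_i$ with $O(\varepsilon^{-d/2})$ calls, by Dudley's construction [10]. The exponent in Theorem 1.4 is smaller than both $1$ and $d/2$ for every $d$.

Bounds which are logarithmic in $1/\varepsilon$ are known for separable objectives under linear constraints [8, 12], but they grow polynomially with the number of variables. The closest work is that of Dong, Jiang, Lee, Padmanabhan, and Ye [9], who minimize partially separable sums with a total number of calls nearly linear in $md$ and logarithmic in $1/\varepsilon$. Those calls are sequential, so the resulting bound on sweeps is nearly linear in $m$. The parallel model of [6, 14], with many simultaneous calls to one high-dimensional function, is different from ours. To our knowledge, neither a logarithmic bound free of $m$ for $d=1$ nor a polynomial lower bound for fixed $d$ was available.

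Section 2 collects notation. The univariate case and its proximal consequences are treated in Section 3, the upper bound for $d\geqslant2$ in Section 4, and the lower bounds in Section 5.

## 2 Notation and background

The class of proper lower semicontinuous convex functions on $\mathcal X$ is $\Gamma_0(\mathcal X)$. The domain, epigraph, conjugate, and subdifferential of $f$ are $\operatorname{dom}f$, $\operatorname{epi}f$, $f^*$, and $\partial f$, and $\iota_C$ is the indicator function of $C$. In a Hilbert space, $\operatorname{prox}_fx$ is the minimizer of $f+\|\cdot-x\|^2/2$; see [2]. Euclidean closed balls are written $B(z;\eta)$, and $\mathbb D=\{2^{-j}\mid j\in\mathbb N\}=\{1,1/2,\dots\}$. Constants in $O(\cdot)$ depend only on $d$.

We use two classical facts.

**Fact 2.1** [13, Lemma 5.12] *A closed half-space which contains the centroid of a log-concave probability density has probability at least $1/e$.*

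**Fact 2.2** [5, Theorem 2.1] *Let $g\colon\mathbb R^k\to\mathbb R$ be convex and let $H$ be a convex body. After $N$ evaluations of $g$ and of an arbitrary subgradient, the deterministic center of gravity method has visited a point $u\in H$ such that $g(u)-\min_Hg\leqslant(1-1/e)^{N/k}(\max_Hg-\min_Hg)$.*

In Problem 1.1, $F\in\Gamma_0(\mathcal X)$ has a bounded domain, hence a minimizer $\overline x$. By (1.1), $F$ and $\Phi(\cdot,(f_i(0))_{i\in I})$ differ by at most $1$ on $C$. Minimizing the latter function, we obtain after one sweep a point $x_0\in C$ such that

$$F(x_0)\leqslant F_*+2.\tag{2.1}$$

## 3 Univariate inner functions

As in iterative refinement [1], a model which is accurate up to a constant dilation around the current point yields a constant fraction of the possible progress. Such a model needs samples at every distance from that point. The next lemma maintains them with a bounded number of evaluations per move, by renewing the scales in the order of the marks on a ruler.

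**Lemma 3.1** *Let $h\colon\mathbb R\to\mathbb R$ be convex, let $t_0\in[-1,1]$, and set $\tau_0=h(t_0+1)+h(t_0-1)-h(t_0)$. For every $n\in\mathbb N$, let $(t_{n+1},\tau_{n+1})$ be the midpoint of $(t_n,\tau_n)$ and some point of $\operatorname{epi}h\cap([-1,1]\times\mathbb R)$. Then there exist finite sets $S_0\subset S_1\subset\cdots\subset[-2,2]$ such that the following hold for every $n\in\mathbb N$:*

(i) *$S_n$ depends only on $t_0,\dots,t_n$ and contains $t_n$. Moreover, $S_0$ has $3$ points and $S_{n+1}\smallsetminus S_n$ has at most $11$.*

(ii) *The set $P_n=\operatorname{conv}\{(t,\tau)\mid t\in S_n,\ \tau\geqslant h(t)\}$ contains $\frac56(t_n,\tau_n)+\frac16(u,h(u))$ for every $u\in[-1,1]$.*

*Proof.* Set $\delta_n=|t_{n+1}-t_n|\leqslant1$ and $\pi_n=\sum_{k<n}\delta_k$. Set $r_0=1$ and let $r_{n+1}$ be the largest element of $\mathbb D$ not exceeding $\max\{\delta_n/2,r_n/4\}$. Then

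$$\delta_n<4r_{n+1}\quad\text{and}\quad r_n\leqslant4r_{n+1}.\tag{3.1}$$

We say that the scale $1$ is *renewed* at time $0$. A scale $s\in\mathbb D$ is renewed at time $n+1$ in either of the following cases:

- $r_{n+1}\leqslant s\leqslant8r_{n+1}$;
- $s\geqslant16r_{n+1}$ and $]\pi_n,\pi_{n+1}]$ contains an odd multiple of $s/4$.

Let $S_n$ consist of the points $t_k$ and $t_k\pm s$, where $k\leqslant n$ and $s$ is renewed at time $k$.

(i): The first case concerns at most four scales. In the second case, the odd multiple of $s/4$ is a multiple of $4r_{n+1}$. By (3.1), $]\pi_n,\pi_{n+1}]$ contains at most one such number, and it is an odd multiple of only one power of $2$. Hence at most five scales are renewed, which adds at most $11$ points.

(ii): We first record two properties of the construction.

Let $s\in\mathbb D$ satisfy $s\geqslant r_n$. Then $s$ was renewed at some time $k\leqslant n$ such that $]\pi_k,\pi_n]$ contains no odd multiple of $s/4$. This follows by induction: a scale $s\geqslant r_{n+1}$ which is not renewed at time $n+1$ satisfies $s\geqslant16r_{n+1}\geqslant r_n$, and no odd multiple of $s/4$ lies in $]\pi_n,\pi_{n+1}]$. In turn, $|t_n-t_k|\leqslant\pi_n-\pi_k<s/2$, and therefore

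$$S_n\ \text{meets both}\ t_n+[s/2,3s/2]\ \text{and}\ t_n-[s/2,3s/2].\tag{3.2}$$

Next, let $h''$ be the second derivative of $h$, which is a positive measure, and set

$$E(t,s)=h(t+s)+h(t-s)-2h(t)=\int\max\{0,s-|v-t|\}\,h''(dv).$$

Comparing integrands yields $E(t,s/2)\leqslant E(t,s)/2$, as well as $E(t',s')\leqslant E(t,s)$ whenever $|t-t'|+s'\leqslant s$. We claim that

$$\sigma_n=\tau_n-h(t_n)\geqslant E(t_n,r_n).\tag{3.3}$$

This holds for $n=0$. Assume that it holds for $n$. The midpoint rule gives $2\sigma_{n+1}\geqslant\sigma_n+E(t_{n+1},\delta_n)$. If $\delta_n\geqslant r_n/2$, then $r_{n+1}\leqslant\delta_n/2$, so that $2E(t_{n+1},r_{n+1})\leqslant E(t_{n+1},\delta_n)$. Otherwise $r_{n+1}=r_n/4$ and

$$2E(t_{n+1},r_{n+1})\leqslant E(t_{n+1},r_n/2)\leqslant E(t_n,r_n)\leqslant\sigma_n.$$

This proves (3.3).

Now let $u\in[-1,1]$. By symmetry, assume that $\Delta=u-t_n\in[0,2]$.

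- $\Delta\geqslant3r_n/2$: Take $s\in\mathbb D$ with $s\geqslant r_n$ and $3s/2\leqslant\Delta<3s$. By (3.2), $S_n$ contains a point $a\in[t_n+\Delta/6,u]$. The chord of $h$ over $[t_n,a]$ lies in $P_n$ and below the chord over $[t_n,u]$. Since $\tau_n\geqslant h(t_n)$, the assertion follows.

- $\Delta<3r_n/2$: The chord over $[t_n,t_n+r_n]$ lies in $P_n$. By convexity, $h(u)-h(t_n)\geqslant\Delta(h(t_n)-h(t_n-r_n))/r_n$. Hence, by (3.3), the height of this chord at $t_n+\Delta/6$ is at most
$$\frac56h(t_n)+\frac16h(u)+\frac{\Delta}{6r_n}E(t_n,r_n)\leqslant\frac56\tau_n+\frac16h(u).\qquad\square$$

**Theorem 3.2** *Consider Problem 1.1 with $d=1$, without the Lipschitz assumption on $(f_i)_{i\in I}$, and with (1.1) relaxed to the requirement that $\Phi(x,\cdot)$ be increasing. Let $x_0\in C$. For every $i\in I$, let $\tau_{0,i}$ and $P_{n,i}$ be given by Lemma 3.1 with $h=f_i$ and $t_n=L_ix_n$. Iterate*

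$$\begin{array}{l}\text{for }n=0,1,\dots\\ \left\lfloor\begin{array}{l}(y_n,\rho_n)\in\operatorname{Argmin}\big\{\Phi(y,\rho)\ \big|\ (\forall i\in I)\ (L_iy,\rho_i)\in P_{n,i}\big\}\\ (x_{n+1},\tau_{n+1})=\frac12(x_n,\tau_n)+\frac12(y_n,\rho_n).\end{array}\right.\end{array}\tag{3.4}$$

*Then $x_n$ is obtained with at most $3+11n$ sweeps, which use function values only, and*

$$F(x_n)-F_*\leqslant(11/12)^n\big(\Phi(x_0,\tau_0)-F_*\big).$$

*Proof.* Each $P_{n,i}$ is the epigraph of a polyhedral function on a compact interval containing $L_ix_n$. Since $\Phi(y,\cdot)$ is increasing, the subproblem in (3.4) amounts to minimizing a function in $\Gamma_0(\mathcal X)$ with bounded domain, and it has a solution. Since $P_{n,i}\subset\operatorname{epi}f_i$, Lemma 3.1 applies.

By Lemma 3.1(ii), the point $\frac56(x_n,\tau_n)+\frac16(\overline x,(f_i(L_i\overline x))_{i\in I})$ is feasible in (3.4). Therefore $\Phi(y_n,\rho_n)-F_*\leqslant\frac56(\Phi(x_n,\tau_n)-F_*)$ and, by convexity,

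$$\Phi(x_{n+1},\tau_{n+1})-F_*\leqslant\tfrac{11}{12}\big(\Phi(x_n,\tau_n)-F_*\big).$$

Finally, $\tau_{n,i}\geqslant f_i(L_ix_n)$ for every $i\in I$, whence $F(x_n)\leqslant\Phi(x_n,\tau_n)$. $\square$

Under the assumptions of Problem 1.1, $\tau_{0,i}\leqslant f_i(L_ix_0)+2$. In view of (2.1), $4+11n$ sweeps therefore give an error of at most $4(11/12)^n$. This is the upper bound in Theorem 1.4(i).

By duality, the result extends to inner functions on spaces of arbitrary dimension.

**Proposition 3.3** *Let $\phi\in\Gamma_0(\mathbb R^m)$ be increasing and let $\kappa\in\,]0,+\infty[$. For every $i\in I$, let $\mathcal H_i$ be a real Hilbert space, let $f_i\in\Gamma_0(\mathcal H_i)$, and let $x_i\in\operatorname{dom}f_i$. Set $p_i(0)=x_i$ and $p_i(\xi)=\operatorname{prox}_{\xi f_i}x_i$ for $\xi>0$. Suppose that there exists $\overline\mu\in[0,\kappa]^m$ such that*

$$\overline\mu\in\partial\phi\big((f_i(\overline p_i))_{i\in I}\big),\quad\text{where}\quad\overline p_i=p_i(\overline\mu_i).\tag{3.5}$$

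*Then the following hold:*

(i) *$\overline p$ is the proximal point of $x=(x_i)_{i\in I}$ for the function $p\mapsto\phi((f_i(p_i))_{i\in I})$, extended by $+\infty$ outside $\prod_{i\in I}\operatorname{dom}f_i$.*

(ii) *Given $\kappa$, with $3+11n$ sweeps one obtains a point $p^{(n)}$ such that*

$$\sum_{i\in I}\|p_i^{(n)}-\overline p_i\|^2\leqslant4\kappa\,(11/12)^n\sum_{i\in I}\big(f_i(x_i)-f_i(p_i(2\kappa))\big).$$

*Proof.* For $\xi\geqslant0$, set $e_i(\xi)=\min_{p\in\operatorname{dom}f_i}(\xi f_i(p)+\|p-x_i\|^2/2)$. The minimum is attained at $p_i(\xi)$.

(i): Add the subgradient inequality in (3.5) to the inequalities which express the minimality of the points $\overline p_i$.

(ii): Set $h_i(t)=\kappa tf_i(x_i)-e_i(\kappa t)$ for $t\geqslant0$, and $h_i(t)=0$ for $t<0$. On $[0,+\infty[$, $h_i$ is convex, nonnegative, and vanishes at $0$. It is therefore convex and increasing on $\mathbb R$. Each of its values costs at most one call to $f_i$.

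We apply Theorem 3.2 to $(h_i)_{i\in I}$ in $\mathcal X=\mathbb R^m$, with the coordinate projections and

$$\Phi(t,\tau)=\phi^*(\kappa t)+\iota_{[0,1]^m}(t)+\sum_{i\in I}\big(\tau_i-\kappa t_if_i(x_i)\big).$$

Thus $F(t)=\phi^*(\kappa t)-\sum_ie_i(\kappa t_i)$ on $[0,1]^m$. Start from a minimizer of $\Phi(\cdot,0)$. Since $h_i\geqslant0$, the initial gap is at most

$$\sum_{i\in I}\tau_{0,i}\leqslant\sum_{i\in I}h_i(2)\leqslant2\kappa\sum_{i\in I}\big(f_i(x_i)-f_i(p_i(2\kappa))\big).$$

Now let $\mu\in[0,\kappa]^m$. Strong convexity and the inclusion $(f_i(\overline p_i))_{i\in I}\in\partial\phi^*(\overline\mu)$ yield

$$\begin{aligned}\frac12\sum_{i\in I}\|p_i(\mu_i)-\overline p_i\|^2&\leqslant\sum_{i\in I}\big(e_i(\overline\mu_i)+(\mu_i-\overline\mu_i)f_i(\overline p_i)-e_i(\mu_i)\big)\\&\leqslant F(\mu/\kappa)-F(\overline\mu/\kappa).\end{aligned}$$

Take for $\mu/\kappa$ the $n$th iterate and set $p^{(n)}_i=p_i(\mu_i)$. By Lemma 3.1(i), these points are among those computed in the first $3+11n$ sweeps. $\square$

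**Remark 3.4**

(i) If $\phi$ is real-valued and $\kappa$-Lipschitzian in each variable, then (3.5) holds for some $\overline\mu\in[0,\kappa]^m$. Indeed, the constraints $f_i(p_i)\leqslant\tau_i$ in the epigraphical form of the proximal problem satisfy Slater's condition, and $\overline\mu$ is their Lagrange multiplier.

(ii) Replace $f_i$ with $\gamma f_i$ and $\phi^*$ with $\gamma\phi^*+\|\cdot-\xi^*\|^2/2$. Then (3.5) becomes the system with $m$ multipliers which corresponds to the resolvent equation of [4, Proposition 4.1]. The error bound is explicit, so it can be used to enforce the summable errors allowed in splitting methods such as that of [3].

## 4 Multivariate inner functions

Throughout this section, $d\geqslant2$. The method has two ingredients. The first is a center of gravity method which bounds the number of cuts in *each* block, whereas [9] bounds their sum. It relies on the characteristic function of a cone, known in optimization from the universal barrier [11].

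**Lemma 4.1** *Let $0<\eta\leqslant R$. For every $i\in I$, let $O_i\subset\mathbb R^k$ be a convex body contained in a ball of radius $R$. Let $Z\subset\prod_{i\in I}O_i$ be compact and convex. There is a rule which successively selects points $z\in Z$, or reports failure, and has the following property.*

*Suppose that some point $\overline z\in Z$, unknown to the rule, satisfies $B(\overline z_i;\eta)\subset O_i$ for every $i\in I$. Suppose also that, after each selection, the rule receives for some indices $i$ a closed half-space which contains $B(\overline z_i;\eta)$ but not $z_i$. Then it never fails, and no index receives more than $3(k+1)\log(2mR/\eta)$ half-spaces.*

*Proof.* For $w\in\mathbb R^k$, write $\widehat w=(w,1)$. At a given stage, let $n_i$ be the number of half-spaces received for $i$, let $O_i'$ be their intersection with $O_i$, and let $K_i$ be the closed cone generated by $O'_i\times\{1\}$. Set

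$$V_i(y)=\int_{K_i}e^{-\langle y,p\rangle}dp\quad\text{and}\quad Y_i=\big\{y\in\mathbb R^{k+1}\ \big|\ V_i(y)\leqslant(1-1/e)^{n_i}\big\}.$$

The function $V_i$ is convex and lower semicontinuous. It is finite exactly on the interior of the dual cone of $K_i$. There it is smooth and

$$V_i(y)=k!\int_{O_i'}\langle y,\widehat w\rangle^{-(k+1)}dw.\tag{4.1}$$

The rule selects the $z$-component of a saddle point $(y,z)$ of

$$\Pi=\min_{y\in\prod_iY_i}\ \max_{z\in Z}\ \sum_{i\in I}\langle y_i,\widehat z_i\rangle,$$

and fails if there is none.

Under the hypotheses, $(\overline z_i,1)\in\operatorname{int}K_i$. Hence the inner maximum is coercive on the nonempty closed convex set $\prod_iY_i$, and the minimum is attained. Since $Z$ is compact, a saddle point exists by the minimax theorem [17, Corollary 37.3.2].

The vector $y_i$ minimizes $\langle\cdot,\widehat z_i\rangle$ over $Y_i$, and $2y_i$ is a Slater point. Therefore $\widehat z_i$ is a positive multiple of $-\nabla V_i(y_i)$, hence of the centroid of the density proportional to $e^{-\langle y_i,\cdot\rangle}$ on $K_i$. A half-space received for $i$ has the form $\{w\mid\langle c,\widehat w\rangle\geqslant0\}$ with $\langle c,\widehat z_i\rangle<0$. By Fact 2.1, it multiplies $V_i(y_i)$ by at most $1-1/e$. Thus $y$ remains feasible at the next stage, and $\Pi$ never increases.

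Let $\omega$ be the volume of the unit ball of $\mathbb R^k$, and define $\beta>0$ by $\beta^{k+1}=k!\,\omega R^k$. By (4.1), $y_i=(0,\beta)$ is feasible initially, so that $\Pi\leqslant m\beta$ at all stages. The numbers $\langle y_i,(\overline z_i,1)\rangle$ are nonnegative and their sum is at most $\Pi$. An affine function which is nonnegative on a ball is at most twice its central value there. Hence $\langle y_i,\widehat w\rangle\leqslant2m\beta$ on $B(\overline z_i;\eta)$, and (4.1) gives

$$(1-1/e)^{n_i}\geqslant V_i(y_i)\geqslant(\eta/R)^k(2m)^{-(k+1)}.$$

Since $\log(e/(e-1))>1/3$, the bound follows. $\square$

The second ingredient is a model which is accurate up to dilation. It is sampled only on nested hypersurfaces, which saves one dimension in Dudley's construction [10].

**Lemma 4.2** *Let $f\colon\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitzian, let $t\in\mathbb R^d$, and let $\delta\in\,]0,2]$. With $O(\delta^{-(d-1)/2}\log(4/\delta))$ calls one obtains a convex $1$-Lipschitzian function $\ell\leqslant f$ such that $\ell(t)=f(t)$ and*

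$$(\forall u\in B(t;2))\quad2f\Big(\frac{t+u}2\Big)\leqslant f(t)+\ell(u)+2\delta.\tag{4.2}$$

*Proof.* All calls use $\gamma=0$, one of them is made at $t$, and $\ell$ is the maximum of the affine minorants they provide.

Let $s\in\mathbb D$ satisfy $s\geqslant\delta/(2\sqrt d)$, and let $H$ be a facet of the cube $t+[-s,s]^d$. In the affine hull of $H$, take a $\sqrt{s\delta}$-net of the concentric cube of side $4s$, with $O((s/\delta)^{(d-1)/2})$ points. For each point $w$ of the net, set $q_w=\|\cdot-w\|^2/(2s)$ and run the center of gravity method on $f+q_w$ over $H$ for $O(\log(4/\delta))$ steps. Summing the geometric series over $s$ gives the announced number of calls.

Each run is also a valid run for $\ell+q_w$, whose oscillation on $H$ is $O(1)$. By Fact 2.2, the number of steps can thus be chosen so that

$$\min_H(\ell+q_w)\geqslant\min_H(f+q_w)-\delta/2.$$

Let $a\in H$, let $v$ be the component parallel to $H$ of a subgradient of $f$ at $a$, and choose $w$ in the net with $\|w-a-sv\|^2\leqslant s\delta$. Then

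$$\ell(a)+q_w(a)+\frac\delta2\geqslant\min_H(f+q_w)\geqslant f(a)+\langle v,w-a\rangle-\frac s2\|v\|^2.$$

Consequently, $f(a)-\ell(a)\leqslant\delta/2+\|w-a-sv\|^2/(2s)\leqslant\delta$.

Now set $\Delta=u-t$. If $\|\Delta\|\leqslant\delta$, then (4.2) follows from the Lipschitz continuity of $f$ and $\ell$. Otherwise, there exists $\lambda\in[1/2,1]$ such that $t+\lambda\Delta$ lies on one of the above facets. Convexity of $f$ and $\ell$ then gives

$$2\big(f(t+\Delta/2)-f(t)\big)\leqslant\frac{f(t+\lambda\Delta)-f(t)}\lambda\leqslant\frac{\ell(t+\lambda\Delta)+\delta-\ell(t)}\lambda\leqslant\ell(u)-f(t)+2\delta.\qquad\square$$

**Proposition 4.3** *In Problem 1.1, let $0<\varepsilon\leqslant\delta\leqslant2$ and suppose that a point $x_0$ with $F(x_0)\leqslant F_*+\delta$ is given. Then a point $x$ with $F(x)\leqslant F_*+\varepsilon$ can be found deterministically with*

$$O\Big(\delta^{-\frac{d-1}2}\log\frac4\delta+\frac\delta\varepsilon\,\log\frac{2\delta}\varepsilon\,\log\frac{4m}\varepsilon\Big)\tag{4.3}$$

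*sweeps.*

*Proof.* For all $i\in I$ in parallel, apply Lemma 4.2 to $f_i$ at $t_i=L_ix_0$, and call the resulting function $\ell_i$. Set

$$\eta=\varepsilon/6,\qquad M=\lceil3(d+2)\log(12m/\eta)\rceil,\qquad T=\lceil6M\delta/\varepsilon\rceil.$$

For $\lambda\in\mathbb R$, define

$$\begin{aligned}O_i&=\{(u,\xi)\in B(t_i;3)\times\mathbb R\mid\ell_i(u)\leqslant\xi\leqslant f_i(t_i)+5\},\\ Z_\lambda&=\big\{(L_ix,\tau_i)_{i\in I}\ \big|\ \Phi(x,\tau)\leqslant\lambda\big\}\cap\textstyle\prod_{i\in I}O_i.\end{aligned}$$

Each $O_i$ lies in a ball of radius $6$. The set $Z_\lambda$ is convex and compact, as a continuous linear image of a weakly compact convex set.

A *trial* at level $\lambda$ runs the rule of Lemma 4.1 on $Z_\lambda$ for $T$ steps. At step $n\in\{1,\dots,T\}$, write the selected point as $(L_ix_n,\tau_{n,i})_{i\in I}$ with $\Phi(x_n,\tau_n)\leqslant\lambda$. In one sweep, call each $f_i$ at $(L_ix_n,0)$. If $f_i(L_ix_n)>\tau_{n,i}$, we say that $i$ is *cut*, and we pass to the rule the epigraph of the affine minorant just obtained. The trial fails if the rule fails or if some index is cut more than $M$ times.

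Suppose that $\lambda\geqslant F_*+2\eta$. Then $\overline z=(L_i\overline x,f_i(L_i\overline x)+2\eta)_{i\in I}$ belongs to $Z_\lambda$, and $B(\overline z_i;\eta)\subset O_i\cap\operatorname{epi}f_i$. By Lemma 4.1, the trial succeeds. Hence bisection on $[F(x_0)-\delta,F(x_0)+2\eta]$ finds, with $O(\log(2\delta/\varepsilon))$ trials, a successful trial at a level $\lambda\leqslant F_*+3\eta$. The total cost is (4.3).

For this trial, set

$$(x,\tau)=\frac1{T+M}\Big(M\big(x_0,(f_i(t_i))_{i\in I}\big)+\sum_{n=1}^T(x_n,\tau_n)\Big).$$

Fix $i\in I$ and pair each step $n$ at which $i$ was cut with its own copy among the $M$ copies of $x_0$. For such a pair, (4.2) and the inequality $\ell_i(L_ix_n)\leqslant\tau_{n,i}$ yield

$$2f_i\Big(\frac{t_i+L_ix_n}2\Big)\leqslant f_i(t_i)+\tau_{n,i}+2\delta.$$

At the other steps, $f_i(L_ix_n)\leqslant\tau_{n,i}$. By convexity, $f_i(L_ix)\leqslant\tau_i+2M\delta/(T+M)$. We conclude from (1.1) and the convexity of $\Phi$ that

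$$F(x)\leqslant\frac{T\lambda+MF(x_0)+2M\delta}{T+M}\leqslant F_*+3\eta+\frac{3M\delta}T\leqslant F_*+\varepsilon.\qquad\square$$

*Proof of Theorem 1.4(ii).* Start from (2.1), and halve the error bound repeatedly by Proposition 4.3 until it reaches a value $\delta\in\,]\varepsilon^{2/(d+1)}/2,\varepsilon^{2/(d+1)}]$. This takes

$$O\big(\delta^{-(d-1)/2}\log(1/\varepsilon)+\log(1/\varepsilon)\log(m/\varepsilon)\big)$$

sweeps. Then apply Proposition 4.3 once more to pass from $\delta$ to $\varepsilon$. Both $\delta^{-(d-1)/2}$ and $\delta/\varepsilon$ are $O(\varepsilon^{-(d-1)/(d+1)})$. $\square$

**Remark 4.4** The upper bounds in Theorem 1.4 also hold when only calls with $\gamma>0$ are allowed. Indeed, the Moreau envelope of $f_i$ with parameter $\varepsilon$ is convex, $1$-Lipschitzian, and lies between $f_i-\varepsilon/2$ and $f_i$. One call with $\gamma=\varepsilon$ provides its value and gradient. It suffices to solve the problem with these envelopes to accuracy $\varepsilon/2$.

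## 5 Lower bounds

We fix the known data and draw the inner functions at random. By averaging over the internal randomness of an algorithm, it is enough to consider deterministic algorithms. Since $\Phi$ may ignore some of its arguments, $N_d(m,\varepsilon)$ is increasing in $m$.

For $d\geqslant2$ we encode a pointer chasing problem [15]. Each pointer is hidden by coset coding [16], and the positions where it is stored form a line in a finite plane. We denote by $\mathbb F_q$ the field with $q$ elements.

**Lemma 5.1** *Let $q\geqslant1024$ be a power of $2$ and let $s\leqslant2\log_2q$ be a positive integer. There exist $G\in\mathbb F_2^{q\times q/2}$ and $H\in\mathbb F_2^{q\times s}$ such that the following hold:*

(i) *Any $q/16$ rows of $G$ are linearly independent.*

(ii) *For every $(r,\sigma)\neq0$, the word $Gr+H\sigma$ has more than $q/16$ nonzero entries.*

*Proof.* At most $2^{0.34q}$ binary words have at most $q/16$ nonzero entries. For uniformly random matrices, a union bound shows that (i) fails with probability at most $2^{0.34q-q/2}$, and (ii) with probability at most $q^22^{q/2}2^{0.34q-q}$. The sum is less than $1$. $\square$

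*Proof of Theorem 1.4(iii).*

**Parameters.** Let $R$ be a power of $2$, and set $T=2R$ and $K=1024R$. A packing of the unit sphere of $\mathbb R^d$ provides a constant $c_d\in\,]0,1[$ and $K$ unit vectors $u_k$ with the following property. For $\theta=c_dK^{-2/(d-1)}$, the cones

$$D_k=\{u\in\mathbb R^d\mid\langle u_k,u\rangle\geqslant(1-\theta)\|u\|\}$$

meet pairwise only at $0$. For $\varepsilon$ small, choose the largest $R$ such that

$$\varepsilon<\theta/(32T).\tag{5.1}$$

Then $R\geqslant a_d\varepsilon^{-(d-1)/(d+1)}$ for some $a_d>0$. Let $q$ be the least power of $2$ such that $q\geqslant\max\{K,64T/\theta\}$. By (5.1), $T\leqslant1/(32\varepsilon)$ and $q\leqslant32/\varepsilon$. We use the index set

$$I=\{1,\dots,T\}\times\mathbb F_q^2\times\{0,1\},$$

which has $2Tq^2\leqslant64\varepsilon^{-3}$ elements.

**Configurations.** Index the vectors $u_k$ by a set of $K$ elements of $\mathbb F_q$. Let $\Lambda$ be the set of the $W=Kq$ lines in $\mathbb F_q^2$ whose slope $k(\lambda)$ belongs to this set. Identify $\Lambda$ with $\mathbb F_2^s$, where $s=\log_2W$, and take $G$ and $H$ from Lemma 5.1.

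A *configuration* consists of permutations $\sigma_1,\dots,\sigma_T$ of $\Lambda$ and of one vector $r_{t,\lambda}\in\mathbb F_2^{q/2}$ for each *node* $(t,\lambda)\in\{1,\dots,T\}\times\Lambda$. We draw all of them uniformly and independently. The *word* of the node $(t,\lambda)$ is

$$w_{t,\lambda}=Gr_{t,\lambda}+H\sigma_t(\lambda).$$

We index its $q$ bits by the points of $\lambda$, through their abscissas.

Fix $\lambda_1\in\Lambda$ and a subset $\Lambda_0\subset\Lambda$ of size $W/2$. The *path* of the configuration is given by $\lambda_{t+1}=\sigma_t(\lambda_t)$. The configuration is *high* if $\lambda_{T+1}\in\Lambda_0$, and *low* otherwise. Each type has probability $1/2$.

**The instance.** For $i=(t,p,\beta)\in I$, let $A_i$ be the set of slopes of the lines $\lambda\in\Lambda$ through $p$ such that $w_{t,\lambda}(p)=\beta$. Define

$$f_i(u)=\max\Big\{(1-\theta)\|u\|,\ \max_{k\in A_i}\langle u_k,u\rangle\Big\}.$$

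Let $\mathcal X=(\mathbb R^d)^I$, let $C$ be the product of the unit balls, and set $L_i\colon x\mapsto x_i$. For $x\in C$, set

$$\Phi(x,\tau)=\max_{\text{high configurations}}\ \frac1{Tq}\sum_{t=1}^T\sum_{p\in\lambda_t}\big(\tau_{i(t,p)}-\langle u_{k(\lambda_t)},x_{i(t,p)}\rangle\big),\tag{5.2}$$

where $i(t,p)=(t,p,w_{t,\lambda_t}(p))$. Here the path and the words are those of the configuration over which we maximize, so $\Phi$ does not depend on the configuration that was drawn. In each affine piece, the coefficients of $\tau$ are nonnegative and sum to $1$. Thus (1.1) holds.

**The optimal value reveals the type.** Suppose that the drawn configuration is high. In its own piece of (5.2), $k(\lambda_t)\in A_{i(t,p)}$ for every term. Hence $F\geqslant0$ on $C$.

Suppose now that it is low, with path $(\lambda'_t)$ and words $(w'_{t,\lambda})$. For $1\leqslant t\leqslant T$ and $p\in\lambda_t'$, set $x_i=u_{k(\lambda_t')}$ at the index $i=(t,p,1-w'_{t,\lambda'_t}(p))$. Then $f_i(x_i)=1-\theta$. At all other indices, set $x_i=0$. Consider the contribution of a given $t$ to the double sum in (5.2), for any high configuration and $\tau=(f_i(x_i))_{i\in I}$.

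- $\lambda_t\neq\lambda_t'$: The two lines share at most one point, so the contribution is at most $2$.
- $\lambda_t=\lambda_t'$: The contribution is $-\theta$ times the number of bits in which $w_{t,\lambda_t}$ and $w'_{t,\lambda_t}$ differ.

The two paths start at the same line and end at different lines. Hence $\lambda_t=\lambda'_t$ and $\lambda_{t+1}\neq\lambda'_{t+1}$ for some $t$. By Lemma 5.1(ii), the two words at that node differ in more than $q/16$ bits. Therefore

$$F_*\leqslant F(x)\leqslant\frac{2T-\theta q/16}{Tq}\leqslant-\frac\theta{32T}<-\varepsilon.$$

Assume that $N_d(m,\varepsilon)\leqslant R-1$. Spend one more sweep to evaluate $F$ at the output, and answer "low" exactly when the value is negative. This procedure finds the type with $R$ sweeps and with probability at least $3/4$. We show that this is impossible.

**A call reads at most one bit.** Consider a call to $f_i$ at $(u,\gamma)$ with $u\in D_k\smallsetminus\{0\}$. Let $f$ be defined like $f_i$, with $A_i\cap\{k\}$ in place of $A_i$. Then $f\leqslant f_i$, with equality at $0$ and on a neighborhood of $D_k\smallsetminus\{0\}$.

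The point $v=\operatorname{prox}_{\gamma f}u$ lies in $D_k$. Otherwise $f=(1-\theta)\|\cdot\|$ near $v$, and $u$ would be a positive multiple of $v$. Hence $v=\operatorname{prox}_{\gamma f_i}u$, and the answers for $f$ and $f_i$ coincide. If $u=0$ or if $u$ lies in none of the cones, the answer is likewise that for $(1-\theta)\|\cdot\|$.

Thus a call to $f_{(t,p,\beta)}$ is determined by at most one bit $w_{t,\lambda}(p)$, and the call itself determines which one. We give this bit to the algorithm.

We say that a node is *opened* in the sweep in which the number of its requested bits first exceeds $q/16$. We then disclose $r_{t,\lambda}$ and $\sigma_t(\lambda)$. For each $t$, at most $2Rq^2$ bits are requested in total. Hence

$$\text{for each }t,\text{ at most }32Rq=W/32\text{ nodes }(t,\lambda)\text{ are opened.}\tag{5.3}$$

By Lemma 5.1(i), any $j\leqslant q/16$ bits of a word take prescribed values with probability $2^{-j}$, whatever the permutations are. Therefore, conditionally on all the information received, the permutations are independent and uniform among those which agree with the opened nodes.

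**The path cannot be followed.** Suppose that, after some number of sweeps, $(j,\lambda_j)$ is the first unopened node of the path. This event is determined by the information received. By (5.3), $\lambda_{j+1}$ is then conditionally uniform on at least $31W/32$ lines. Since the later permutations are bijections independent of $\sigma_j$,

$$\text{for }t>j,\ \lambda_t\text{ takes each value with conditional probability at most }\frac{32}{31W}.\tag{5.4}$$

Call $t$ *early* if $(t,\lambda_t)$ is opened in a sweep at the start of which some earlier node of the path is unopened. The nodes opened in a sweep are determined before its answers are received. Summing (5.4) over these nodes and using (5.3), we see that each $t$ is early with probability at most $1/31$.

If the whole path is opened, the indices which are not early are opened in distinct sweeps, so at least $T-R=R$ indices are early. By Markov's inequality, this happens with probability at most $T/(31R)=2/31$. If the path is not wholly opened, (5.4) with $t=T+1$ shows that each type has conditional probability at most $16/31$. The type is thus found with probability at most $18/31<3/4$, a contradiction. Hence $N_d(m,\varepsilon)\geqslant R$. $\square$

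It remains to treat $d=1$. We adapt the classical nested interval argument so that it covers proximal calls.

*Proof of the lower bound in Theorem 1.4(i).* Consider three axis-parallel squares of side $\lambda$ centered at $(0.45,0.55)$, $(0.5,0.52)$, and $(0.55,0.45)$. Fix $\lambda>0$ so small that the following hold:

- No line meets all three squares, and their projections on each axis are disjoint.
- The rising diagonal of each square extends to the graph of an increasing homeomorphism of $[0,1]$ with integral $1/2$.

The second property can be achieved because $(1-a)b<1/2<ab+1-a$ at each center $(a,b)$.

Iterating the homotheties of $[0,1]^2$ onto these squares associates nested squares with every $\omega\in\{1,2,3\}^n$. Start from the diagonal of $[0,1]^2$. At each level, replace the diagonal of the current square with the scaled graph selected by the next digit of $\omega$. This defines an increasing function $\psi_\omega$, which we extend by $0$ to the left of $[0,1]$ and by $1$ to its right. Set $f_1(x)=\int_0^x\psi_\omega$.

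The centers of the $3^n$ final squares lie on the graph of a continuous decreasing function $\chi$. Set $m=1$, $L_1=\operatorname{Id}$, and $\Phi(x,\tau)=\tau-\int_0^x\chi$ on $C=[0,1]$. Then $F'=\psi_\omega-\chi$, so that $F\geqslant F_*+\lambda^{2n}/8$ outside the horizontal projection of the final square of $\omega$. For $\varepsilon<\lambda^{2n}/8$, an $\varepsilon$-minimizer therefore identifies $\omega$.

Draw $\omega$ uniformly. A call at $(u,\gamma)$ intersects the graph of $\psi_\omega$ with the line $\{(p,v)\mid p+\gamma v=u\}$. If this line misses the $k$th nested square, the answer depends only on $\omega_1,\dots,\omega_k$. This includes the value of $f_1$, since the replacements preserve integrals.

At each call, disclose the digits up to the first square missed. Each new digit ends the disclosure with conditional probability at least $1/3$. Hence $N$ calls disclose at most $3N$ digits on average, and the other digits remain uniform. The probability of identifying $\omega$ is thus at most $3N/n+1/3$, which forces $N\geqslant n/18$. We conclude by taking the largest $n$ such that $\varepsilon<\lambda^{2n}/8$. $\square$

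**Remark 5.2** We close with some comments on the scope of Theorem 1.4.

(i) The bounds concern calls to the inner functions, not arithmetic work. If $\mathcal X$ is finite-dimensional and $\Phi$ is polyhedral, each iteration of (3.4) is one linear program. No practical efficiency is claimed for the method of Section 4.

(ii) For $d\geqslant2$, a factor $\log(1/\varepsilon)\log(m/\varepsilon)$ separates the two bounds, and the optimal dependence on $m$ is left open when $m<64\varepsilon^{-3}$.

(iii) The instance (5.2) uses a nonlinear outer function. The upper bounds apply to plain sums, but we do not claim that the exponent is optimal for them.

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2019.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

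[3] L. M. Briceño-Arias and P. L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.*, vol. 21, 2011.

[4] L. M. Briceño-Arias and P. L. Combettes, A perturbation framework for convex minimization and monotone inclusion problems with nonlinear compositions, *Math. Oper. Res.*, vol. 49, 2024; arXiv:2111.11421. Statement numbers refer to the preliminary version devoted to minimization.

[5] S. Bubeck, Convex optimization: Algorithms and complexity, *Found. Trends Mach. Learn.*, vol. 8, 2015.

[6] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, Complexity of highly parallel non-smooth convex optimization, *Adv. Neural Inform. Process. Syst.*, vol. 32, 2019.

[7] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, vol. 40, 2011.

[8] S. Chubanov, A polynomial-time descent method for separable convex optimization problems with linear constraints, *SIAM J. Optim.*, vol. 26, 2016.

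[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, *Adv. Neural Inform. Process. Syst.*, vol. 35, 2022.

[10] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory*, vol. 10, 1974.

[11] O. Güler, Barrier functions in interior point methods, *Math. Oper. Res.*, vol. 21, 1996.

[12] D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, vol. 37, 1990.

[13] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, vol. 30, 2007.

[14] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity*, vol. 10, 1994.

[15] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.*, vol. 22, 1993.

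[16] L. H. Ozarow and A. D. Wyner, Wire-tap channel II, *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inform. Process. Syst.*, vol. 29, 2016.

[19] Z. Zhang and G. Lan, Optimal algorithms for convex nested stochastic composite optimization, arXiv:2011.10076.
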